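# Kernelized Birth–Death Sampling: How Fast It Converges, and Where It Ends Up

Claude

*Autonomous unpublished manuscript*

## Abstract

Does birth–death sampling still cross energy barriers quickly once the density in its rates is replaced by a kernel estimate? We study the Fisher–Rao gradient flow of the regularized relative entropy $\int\log(K\mu/p)\,d\mu$, where $p=e^{-V}$ is the target and $K$ is Gaussian smoothing at bandwidth $\varepsilon$. This energy is not convex, and earlier results give no rate at a fixed bandwidth. On $\mathbb R^d$ and on the torus, we prove that the flow, smoothed at bandwidth $\varepsilon/\sqrt2$, is within $\mathrm{KL}(p\|\mu_0)/t+\varepsilon^2\sup\Delta V$ of the target in KL divergence. From smooth initial densities the convergence is exponential, down to an error of order $\varepsilon^2$. No isoperimetric constant enters. The limiting states have bias $O(\varepsilon^2)$ on smooth observables. On the torus their worst-case Wasserstein bias has exact order $\varepsilon/\sqrt{\log(1/\varepsilon)}$. This beats the known order $\varepsilon$, and no finite amount of smoothness improves it. Convergence to a unique minimizer, however, is false. For the standard Gaussian target in dimension at least two and every small $\varepsilon$, there are uncountably many minimizers and none is rotation invariant.

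## 1 Introduction

Langevin samplers move mass locally, so their mixing time can be exponential in the height of the barriers between modes. *Birth–death* samplers remove mass where it is in excess and duplicate it where it is lacking (Lu et al., 2019). The ideal dynamics is the Fisher–Rao gradient flow of $\mathrm{KL}(\cdot\|p)$. Its solution $\rho_t\propto\rho_0^{e^{-t}}p^{1-e^{-t}}$ converges at a rate that ignores the barriers. Its birth and death rates involve the current density, however, and a particle approximation has none.

Lu, Slepčev and Wang (2023) therefore placed a kernel density estimate inside the logarithm of the KL divergence and took the gradient flow of the resulting energy. They proved that global minimizers of this energy are $O(\varepsilon)$ from $p$ in $W_2$. On the torus they also showed that the kernelized flow tends to the ideal one on finite time intervals as $\varepsilon\to0$, and hence to $p$ in the double limit. These dynamical statements carry no rate.

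Three questions remain open after their analysis. How fast does the flow approach $p$ at a fixed bandwidth? What is the true order of its bias? Does it converge to a unique minimizer? We answer all three. Convexity is unavailable, and in its place we use three inequalities that compare an arbitrary measure with a smooth density. Our contributions are the following.

- **Convergence at fixed bandwidth** (Section 4). From any initial density with finite divergence and fourth moment, the smoothed flow reaches KL error $\varepsilon^2\sup\Delta V$ at rate $1/t$ (Theorem 1). The argument also covers weighted particles, uniformly in time (Corollary 1). From smooth initial densities the convergence is exponential, with explicit constants (Theorem 2).
- **The bias** (Section 5). Smooth observables have bias $O(\varepsilon^2)$ (Theorem 3). On the torus, the worst-case Wasserstein bias over $C^m$ potentials is $\Theta(\varepsilon/\sqrt{\log(1/\varepsilon)})$ for every $m\ge2$ (Theorem 4).
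- **Symmetry breaking** (Section 6). Minimizers are not unique even for a Gaussian target, and the flow need not approach any of them (Theorem 5).

## 2 Related Work

**Birth–death sampling.** Exponential convergence of the ideal flow is established in Lu et al. (2019, 2023), and its exact asymptotics in Domingo-Enrich and Pooladian (2023). The closest results on the kernelized flow are Theorems 4.2 and 4.16 of Lu et al. (2023), described above. Lazić et al. (2026) study propagation of chaos for kernelized Fisher–Rao flows and prove subsequential convergence of minimizers as $\varepsilon\to0$. Pampel et al. (2023) use a different kernelization and prove a conditional convergence theorem for it.

**Regularized entropy.** The functional $\int\log K\mu\,d\mu$ drives the blob method of Carrillo et al. (2019). Transport dynamics with related regularizations are analyzed by Carrillo et al. (2024) and Agazzi et al. (2026). On the sphere, the functional is the uniformity term of contrastive learning (Wang and Isola, 2020). Zhao et al. (2026) diagonalize its second variation at the uniform law in spherical harmonics. We use that calculation and their eigenvalue estimate in Section 6.

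**Convexity.** Up to sign and normalization, the functional is also the similarity-sensitive entropy. Its concavity for a class of kernels was conjectured by Gallego et al. (2020) and refuted by Miller (2026). For convex energies, $1/t$ rates follow from the mirror descent argument (Chizat, 2022; Aubin-Frankowski et al., 2022). We use the same Lyapunov function, and Lemma 1 supplies the estimate that convexity would otherwise give.

## 3 Kernelized Birth–Death Dynamics

Let $\mathbb X$ be $\mathbb R^d$ or $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, and put $h=\varepsilon^2$. Let $K$ and $J$ denote convolution with $\mathcal N(0,hI_d)$ and $\mathcal N(0,\frac h2I_d)$, acting on periodic lifts in the case of the torus. Both are symmetric, and $K=J^2$. A sample from $J\mu$ is a sample from $\mu$ plus independent Gaussian noise.

Throughout, $p=e^{-V}$ is a probability density with finite fourth moment, $V\in C^2$ has bounded Hessian, and $\Lambda\ge0$ satisfies
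$$\Delta V\le\Lambda,\qquad \Lambda h\le1 .$$

**The energy.** For a probability measure $\mu$ with finite second moment, let $\lambda_\mu$ be the measure $\mu/K\mu$, and define
$$F(\mu)=\int\log\frac{K\mu}{p}\,d\mu,\qquad \Psi_\mu=\log\frac{K\mu}{p}+K\lambda_\mu-1 .$$
The function $\Psi_\mu$ is the first variation of $F$, normalized so that $\int\Psi_\mu\,d\mu=F(\mu)$.

**The flow.** The dynamics of Lu et al. (2023) is
$$\partial_t\mu_t=-\big(\Psi_{\mu_t}-F(\mu_t)\big)\mu_t. \tag{1}$$
Except in Corollary 1, $\mu_0$ is a density with finite fourth moment and $D_0:=\mathrm{KL}(p\|\mu_0)<\infty$. A *solution* is a weakly continuous curve of probability densities such that
$$\mu_t=Z_t^{-1}\mu_0\exp\Big(-\int_0^t\Psi_{\mu_s}\,ds\Big),\qquad 0<Z_t<\infty. \tag{2}$$
Solutions exist and satisfy (1) (Lemma 2), and our bounds hold for every solution. An *equilibrium* is a global minimizer of $F$ or a weak limit point of a solution as $t\to\infty$.

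**Probes.** For $A\ge0$, an *$A$-probe* is a probability density $\nu$ such that $\log\nu\in C^2$ has bounded Hessian and $\Delta\log\nu\ge-A$. The target is a $\Lambda$-probe. Since $\log\nu+A|x|^2/(2d)$ is subharmonic, every $A$-probe satisfies
$$J\log\nu\ge\log\nu-Ah/4. \tag{3}$$

## 4 Convergence Guarantees

### 4.1 Three Inequalities from the Square Root of the Kernel

Without the kernel, $\lambda_\mu$ would be Lebesgue measure and $K\lambda_\mu$ would equal one. With the kernel, $K\lambda_\mu$ can be far from one pointwise. Its averages against probes are nevertheless controlled, however rough $\mu$ is.

**Lemma 1 (Probe inequalities).** *Let $\nu$ be an $A$-probe and $\delta=Ah/4$. Every probability measure $\mu$ with finite second moment satisfies*

(i) $\displaystyle\int\log(K\mu/\nu)\,d\mu\ge\mathrm{KL}(J\mu\|\nu)-\delta$;

(ii) $\displaystyle\int K\lambda_\mu\,d\nu\le e^\delta$;

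(iii) $\displaystyle\int\nu\,e^{1-K\lambda_\mu}\,d\lambda_\mu\le e^\delta$.

Part (i) rests on the Jensen argument of Carrillo et al. (2019). For uniform $\nu$, part (ii) is a case of the maximum diversity theorem (Leinster and Roff, 2021).

*Proof.* Let $f=J\mu$. The function $\log f$ has at most quadratic growth.

(i) Jensen's inequality gives $\log K\mu\ge J\log f$, and (3) gives $-\log\nu\ge-J\log\nu-\delta$. Integrate against $\mu$ and move $J$ onto $\mu$.

(ii) By Jensen's inequality and (3), $J\sqrt\nu\ge e^{-\delta/2}\sqrt\nu$. Put $w=K\nu$. Minkowski's integral inequality gives $(J\sqrt w)^2\ge K[(J\sqrt\nu)^2]\ge e^{-\delta}w$. The Cauchy–Schwarz inequality gives $(J\sqrt w)^2\le Jf\cdot J(w/f)$. Hence
$$\int K\lambda_\mu\,d\nu=\int\frac{w}{Jf}\,d\mu\le e^\delta\int J(w/f)\,d\mu=e^\delta\int w\,dx=e^\delta .$$

(iii) Let $B$ be a ball with $\mu(B)>0$, and let $Z$ be the integral in (iii) restricted to $B$. Put $\omega=\mathbf 1_B\,\nu e^{1-K\lambda_\mu}/(Z\,K\mu)$, so that $\eta=\omega\mu$ is a probability measure. Using $x\ge1+\log x$,
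$$\int K\lambda_\mu\,d\eta=\int\frac{K\eta}{K\mu}\,d\mu\ge\int_B\frac{K\eta}{\omega K\mu}\,d\eta\ge\int\log\frac{K\eta}{\nu}\,d\eta+\log Z+\int K\lambda_\mu\,d\eta .$$
The function $K\lambda_\mu$ is bounded (fact (F1) in Appendix A.1), so its integral cancels. Part (i), applied to $\eta$, gives $\log Z\le\delta$. Let $B$ increase to $\mathbb X$. $\square$

### 4.2 Convergence from Rough Initial Densities

Part (iii) controls the factor by which the kernelized flow differs from the ideal one. Define
$$\Gamma_s=\frac{\mu_s}{K\mu_s}e^{1-K\lambda_{\mu_s}},\qquad u_t=\exp\int_0^te^{s-t}\log\Gamma_s\,ds .$$

**Lemma 2 (Structure of solutions).** *A solution exists. It can be chosen rotation invariant if $\mathbb X=\mathbb R^d$ and both $V$ and $\mu_0$ are. Every solution satisfies (1), the identity $\frac d{dt}F(\mu_t)=-\mathrm{Var}_{\mu_t}(\Psi_{\mu_t})$ for almost every $t$, and*
$$\mu_t=e^{c_t}\mu_0^{e^{-t}}p^{1-e^{-t}}u_t,\qquad c_t=\int_0^te^{s-t}F(\mu_s)\,ds. \tag{4}$$
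*For every $A$-probe $\nu$ and every positive $w\in L^1(\nu)$,*
$$\int w^{e^{-t}}u_t\,d\nu\le\Big(\int w\,d\nu\Big)^{e^{-t}}e^{(1-e^{-t})Ah/4}. \tag{5}$$

The proof is in Appendix A.2.

**Theorem 1 (Global convergence).** *For every solution and every $t>0$,*
$$F(\mu_t)\le\frac{D_0}t+\frac{\Lambda\varepsilon^2}3,\qquad \mathrm{KL}(J\mu_t\|p)\le\frac{D_0}t+\Lambda\varepsilon^2 .$$

*Proof.* Let $0\le s<t$, and let $\nu$ have finite second moment and $\mathrm{KL}(\nu\|\mu_s)<\infty$. By (1),
$$0\le\mathrm{KL}(\nu\|\mu_t)=\mathrm{KL}(\nu\|\mu_s)+\int_s^t\Big(\int\Psi_{\mu_r}\,d\nu-F(\mu_r)\Big)dr .$$
Fubini's theorem applies because $\Psi_{\mu_r}$ has quadratic growth, uniformly in $r\le t$ (fact (F2)). Since $F(\mu_r)$ is nonincreasing,
$$F(\mu_t)\le\frac{\mathrm{KL}(\nu\|\mu_s)}{t-s}+\sup_\mu\int\Psi_\mu\,d\nu. \tag{6}$$
For $\nu=p$, Lemma 1(ii) and the bound $e^x-1\le\frac43x$ on $[0,\frac14]$ give
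$$\int\Psi_\mu\,dp\le-\mathrm{KL}(p\|K\mu)+e^{\Lambda h/4}-1\le\Lambda h/3. \tag{7}$$
Take $s=0$ for the first claim. Lemma 1(i) gives the second. $\square$

When $\mu_0$ is an empirical measure, (1) is an ODE for the weights of the particles, and (6) holds with the same proof.

**Corollary 1 (Weighted particles).** *Let $\mathbb X=\mathbb T^d$, $\|\nabla^2V\|\le L$ and $\varepsilon\le1$. Let $\mu_0$ be the empirical measure of $N\ge2$ independent uniform points. For $\eta\in(0,1)$ put $\tau=\sqrt{\log(N/\eta)/(N\varepsilon^d)}$. There are $c,C>0$, depending only on $d$ and $L$, such that if $\tau\le c$, then with probability at least $1-\eta$,*
$$\mathrm{KL}(J\mu_t\|p)\le\frac{\max V-\min V}t+\Lambda\varepsilon^2+C\tau\qquad\text{for all }t>0 .$$

The proof is in Appendix A.3.

### 4.3 Exponential Convergence from Smooth Initial Densities

Let $\phi=\log(\mu_0/p)$. Let $\rho_t\propto p\exp(e^{-t}\phi)$ be the ideal flow, with $\rho_\infty=p$, and put $I_t=\int|\nabla\phi|^2d\rho_t$.

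**Theorem 2 (Exponential convergence).** *Suppose that $\phi\in C^2$, that $\|\nabla^2V\|\le L$ and $\|\nabla^2\phi\|\le L$ in operator norm, and that $0<Ld\varepsilon^2\le\frac12$. Every solution satisfies*

(i) $\mathrm{KL}(\rho_t\|\mu_t)\le\varepsilon^2\big(\tfrac12I_t+4Ldt\big)$ *for $t\ge0$;*

(ii) $\mathrm{KL}(p\|\mu_t)\le e^{-t}D_0+\varepsilon^2\big(\tfrac12I_\infty+4Ldt\big)$ *for $t\ge0$;*

(iii) $\mathrm{KL}(J\mu_t\|p)\le e^{-t/2}D_0+\varepsilon^2\big(I_\infty/t+5Ld\big)$ *for $t\ge2$.*

Thus a small KL error $\eta$ is reached at time $t=\log(2D_0/\eta)$, with $\varepsilon^2$ of order $\eta/(I_\infty+Ldt)$. No pointwise bound on $\mu_0/p$ is needed.

*Proof sketch.* By (4), it suffices to bound $-\int\log u_s\,d\nu$ for a probe $\nu$ that is held fixed in time. Its derivative has two terms. Lemma 1(ii) bounds one. A Gaussian deconvolution estimate reduces the other to $\log\int u_s\,d\nu$, which (5) bounds. Neither bound involves the accumulated error, so there is no Grönwall factor. See Appendix A.4.

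## 5 The Bias of Equilibria

### 5.1 Smooth Observables

Pinsker's inequality turns Theorem 1 into an error of order $\varepsilon$. Lemma 1(iii) avoids the square root.

**Theorem 3 (Second-order weak bias).** *Every equilibrium $\mu$ satisfies $\mathrm{KL}(J\mu\|p)\le\Lambda\varepsilon^2$. For every $A$-probe $\nu$ with $\nu/p$ bounded,*
$$\int\frac\nu p\,d\mu\le e^{\Lambda h/3+Ah/4}. \tag{8}$$
*For every $\psi\in C^2$ with $|\psi|\le1$ and bounded first and second derivatives,*
$$\Big|\int\psi\,d\mu-\int\psi\,dp\Big|\le\varepsilon^2\big(2\Lambda+\|\Delta\psi\|_\infty+\|\nabla\psi\|_\infty^2\big). \tag{9}$$

*Proof.* For limit points, the first claim follows from Theorem 1 and lower semicontinuity. For (8), use (4) and (5) with $w=\mu_0/p$, and note that $\lim c_t=\lim F(\mu_t)\le\Lambda h/3$.

A minimizer has $F(\mu)\le F(p)=-\mathrm{KL}(p\|Kp)\le0$, so Lemma 1(i) gives the first claim. It also has $\Psi_\mu=F(\mu)$ on its support (fact (F3)). Lemma 1(iii) then reads $e^{-F(\mu)}\int(\nu/p)\,d\mu\le e^{Ah/4}$, which gives (8).

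For (9), let $W=2\pm\psi$ and $M=\|\Delta\psi\|_\infty+\|\nabla\psi\|^2_\infty$. The density proportional to $Wp$ is a $(\Lambda+M)$-probe. By (8), $\int W\,d\mu\le e^b\int W\,dp$ with $b=(\frac7{12}\Lambda+\frac14M)h$. Therefore
$$\pm\int\psi\,d(\mu-p)\le(1-e^{-b})\int W\,d\mu\le3b .\qquad\square$$

### 5.2 The Sharp Wasserstein Rate

For smooth positive densities on the torus, $F(\mu)=\mathrm{KL}(\mu\|p)-\mathrm{KL}(\mu\|K\mu)$, and the last term is $O(\varepsilon^4)$. A formal expansion therefore predicts a bias of order $\varepsilon^4$. The true worst-case order is much larger.

**Theorem 4 (Sharp Wasserstein bias).** *Let $\mathbb X=\mathbb T^d$, let $m\ge2$ be an integer, and put $r_\varepsilon=\varepsilon/\sqrt{\log(1/\varepsilon)}$.*

(i) *If $\|\nabla^2V\|\le L$ and $\varepsilon\le\varepsilon_0(d,L)$, every equilibrium satisfies $W_2(\mu,p)\le C(d,L)\,r_\varepsilon$.*

(ii) *For every small $\varepsilon$ there is a $V$, with derivatives of orders $1,\dots,m$ bounded by one, for which every equilibrium satisfies $W_1(\mu,p)\ge c_mr_\varepsilon$.*

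(iii) *For $d=1$ and the fixed $C^m$ potential $V(x)=\sum_{j\ge1}4^{-j(m+1)}\cos(4^jx)+\mathrm{const}$, every equilibrium satisfies $W_1(\mu,p)\ge c_mr_\varepsilon$ for all small $\varepsilon$.*

*Proof sketch.* The kernel damps frequency $k$ by $e^{-h|k|^2/2}$, which is a power of $\varepsilon$ when $|k|\asymp1/r_\varepsilon$. Below this scale, Theorem 3 controls the Fourier coefficients of $\mu-p$. Above it, the entropy term is weaker than the fine oscillations of $V$, and the mass collects in their troughs. See Appendix A.5.

The proof of (iii) shows that the support of every equilibrium has gaps. By lower semicontinuity, $\mathrm{KL}(p\|\mu_t)\to\infty$ in that example, even when $\mu_0=p$. The unsmoothed bound in Theorem 2(ii) must therefore grow with $t$.

## 6 Symmetry Breaking

Theorem 1 cannot be strengthened to convergence to a minimizer.

**Theorem 5 (Minimizers are not unique).** *Let $\mathbb X=\mathbb R^d$ with $d\ge2$. Let $V$ be rotation invariant, with $V(x)\ge c|x|^2-C$ for some $c>0$. For all small $\varepsilon$, $F$ attains its minimum, and its infimum over rotation-invariant laws is strictly larger. Hence $F$ has uncountably many minimizers. Every rotation-invariant $\mu_0$, including $\mu_0=p$, has a solution with $\inf_tF(\mu_t)>\min F$.*

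*Proof sketch.* Perturb a rotation-invariant law by a spherical harmonic of degree $\ell$. As $\ell\to\infty$, the kernel becomes asymptotically rank one in the radial variable. The second variation is then at most a product of two linear functionals, to leading order. This product can be made negative unless $K\mu$ is constant on the support away from the origin. For small $\varepsilon$, that constancy contradicts stationarity. See Appendix A.6.

## 7 Discussion

Kernelization preserves the main advantage of birth–death sampling. The flow approaches the target at a rate free of isoperimetric constants, and its remaining KL error is at most linear in the dimension when $V$ has a bounded Hessian. What it loses is control of structure below the bandwidth. There, equilibria can develop gaps and minimizers can break the symmetry of the target. Adding Gaussian noise of variance $\varepsilon^2/2$ to the output hides these effects and gives a guarantee for all times.

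**Limitations and next steps.** We treat the Gaussian kernel in continuous time. Corollary 1 covers weighted particles, but not random killing and duplication, and it needs $N\gg\varepsilon^{-d}$. The sharp Wasserstein rate is proved only on the torus. We do not prove uniqueness of solutions on $\mathbb R^d$, and Theorem 2 does not attain the asymptotic rate $e^{-2t}$ of the ideal flow. The Wasserstein bias for analytic potentials remains open.

## Appendix A: Proofs

### A.1 Preliminaries

**(F1) Covering bound.** If $Q$ is a cube of side $\varepsilon$, then $K\mu\ge c_d\varepsilon^{-d}\mu(Q)$ on $Q$. Hence $\lambda_\mu(Q)\le\varepsilon^d/c_d$. Summing over a tiling gives
$$0\le K\lambda_\mu\le C_d,\qquad|\nabla K\lambda_\mu|\le C_d/\varepsilon,$$
with $C_d$ independent of $\mu$ and $\varepsilon$. This argument is classical in kernel regression (Devroye and Wagner, 1980).

**(F2) Growth and continuity.** Fix $\varepsilon$. On a tight family of measures, $ce^{-C|x|^2}\le K\mu\le C$ and $|\nabla K\mu|\le C$. With (F1), this gives $|\Psi_\mu|\le C(1+|x|^2)$ and a uniform bound for $\nabla\Psi_\mu$ on compact sets. If $\mu_n\to\mu$ weakly, then $\Psi_{\mu_n}\to\Psi_\mu$ locally uniformly. Indeed, $K\mu_n\to K\mu>0$ locally uniformly, and (F1) makes the contribution of distant cubes to $K\lambda_{\mu_n}$ uniformly small.

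**(F3) Variations.** Let $\psi$ be bounded with $\int\psi\,d\mu=0$, and let $\varphi=K(\psi\mu)/K\mu$, which is also bounded. Since $K((1+s\psi)\mu)=(1+s\varphi)K\mu$,
$$F((1+s\psi)\mu)=F(\mu)+s\int\psi\Psi_\mu\,d\mu+s^2\int\big(\psi\varphi-\tfrac12\varphi^2\big)d\mu+O(s^3).$$
At a minimizer, therefore, $\Psi_\mu=F(\mu)$ on the support and $\int\psi\varphi\,d\mu\ge0$.

**(F4) Gaussian estimates.** If $\|\nabla^2U\|\le L$ and $0<Lh\le\frac12$, then
$$\log Ke^U-U\le Ldh+h|\nabla U|^2,\qquad K\big(1/Ke^U\big)\le e^{Ldh}e^{-U}.$$
To see this, fix $y$ and let $a=\nabla U(y)$. The upper Taylor bound for $U$ gives
$$Ke^U(y)\le e^{U(y)}(1-Lh)^{-d/2}\exp\frac{h|a|^2}{2(1-Lh)},$$
which implies the first estimate. The lower Taylor bound gives $e^U\ge q$, where $q(x)=b\,e^{-L|x-z|^2/2}$, $z=y+a/L$, and $b$ is chosen so that $q(y)=e^{U(y)}$. Two Gaussian integrals give
$$Kq(x)=b\,(1+Lh)^{-d/2}e^{-L|x-z|^2/(2+2Lh)},\qquad K(1/Kq)=(1+Lh)^d/q .$$
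Evaluating at $y$ proves the second estimate.

### A.2 Proof of Lemma 2 (structure of solutions)

*Existence.* Let $B_n$ be the closed centered ball of radius $n$, or the whole torus. For $\theta\in C(B_n)$ let $\mu[\theta]\propto\mathbf 1_{B_n}e^{-\theta}\mu_0$. The kernel is bounded above and below on $B_n\times B_n$, so $\theta\mapsto\Psi_{\mu[\theta]}$ is bounded and Lipschitz on $C(B_n)$. The ODE $\dot\theta=\Psi_{\mu[\theta]}$, $\theta_0=0$, thus has a unique global solution $\theta^n$. This settles the torus.

On $\mathbb R^d$, let $\mu^n_t=\mu[\theta_t^n]$. Direct differentiation gives $\frac d{dt}F(\mu_t^n)=-\mathrm{Var}_{\mu^n_t}(\Psi_{\mu^n_t})\le0$. Also $\sup_nF(\mu_0^n)<\infty$, because the kernel is bounded and $V\in L^1(\mu_0)$. By Lemma 1(i), $\mathrm{KL}(J\mu_t^n\|p)$ is bounded in $n$ and $t$. The family $\{J\mu^n_t\}$ is therefore tight, and so is $\{\mu^n_t\}$.

By (F2) and the Arzelà–Ascoli theorem, a subsequence of $\theta^n$ converges locally uniformly in $(t,x)$ to some $\theta$. For each $t$, the laws $\mu^n_t$ conditioned on any fixed ball converge in total variation. By tightness, $\mu_t^n$ converges in total variation to a probability density $\mu_t\propto e^{-\theta_t}\mu_0$. The same argument shows that $\mu_t$ is continuous in $t$. Now (F2) and dominated convergence give (2). Each step preserves rotation invariance.

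*Representation.* Take any solution and put $\theta_t=\int_0^t\Psi_{\mu_s}ds$. Weak continuity makes $\{\mu_s\}_{s\le T}$ tight, so (F2) applies. Testing (2) against a nonnegative bump function shows that $Z_t$ is continuous.

We have $\Psi_{\mu_t}=\log(\mu_t/p)-\log\Gamma_t$. Hence $y_t=\log(\mu_0/p)-\theta_t$ solves $\dot y_t=-y_t+\log Z_t+\log\Gamma_t$ at almost every $x$. Integrating gives the first identity in (4), with the continuous function
$$c_t=\int_0^te^{s-t}\log Z_s\,ds-\log Z_t. \tag{10}$$

*Proof of (5).* Let $a=\int w\,d\nu$ and $b=e^{Ah/4}$. The weights $e^{-t}$ and $e^{s-t}ds$ have total mass one. By Jensen's inequality,
$$\frac{w^{e^{-t}}u_t}{a^{e^{-t}}b^{1-e^{-t}}}\le e^{-t}\,\frac wa+\int_0^te^{s-t}\,\frac{\Gamma_s}b\,ds .$$
Lemma 1(iii) says that $\int\Gamma_s\,d\nu\le b$, and its proof uses no moment of $\mu_s$. So the right side has $\nu$-integral at most one.

*Differentiation.* On $\mathbb R^d$, apply (5) with $\nu\propto(1+|x|^2)^2p$ and $w=\mu_0/p$. This bounds the fourth moment of $\mu_t$ on finite time intervals. By (F2), $F(\mu_t)$ is then continuous, and Fubini's theorem gives $Z_t=1-\int_0^tZ_sF(\mu_s)\,ds$. This proves (1). Integrating (10) by parts gives the formula for $c_t$ in (4).

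Finally,
$$\partial_t\Big[\mu_t\log\frac{K\mu_t}p\Big]=\dot\mu_t\log\frac{K\mu_t}p+\lambda_{\mu_t}K\dot\mu_t .$$
The first term is integrable on $[0,T]\times\mathbb X$ by the fourth-moment bound, and the second by (F1). The spatial integral equals $\int(\Psi_{\mu_t}+1)\dot\mu_t\,dx=-\mathrm{Var}_{\mu_t}(\Psi_{\mu_t})$. $\square$

### A.3 Proof of Corollary 1 (weighted particles)

For probability measures $\mu$ and $\nu$, Jensen's inequality and Lemma 1(ii) give
$$\int\Psi_\mu\,d\nu\le\log\int K(\nu/p)\,d\mu+\int K\nu\,d\lambda_\mu-1\le\log\|K(\nu/p)\|_\infty+e^{\Lambda h/4}\Big\|\frac{K\nu}{Kp}\Big\|_\infty-1 .$$
Let $v=(2\pi)^d$ and $\nu=vp\mu_0/S$, where $S=v\int p\,d\mu_0$. Then $\mathrm{KL}(\nu\|\mu_0)\le\max V-\min V$.

At each point, $vK\mu_0$ and $vK(p\mu_0)/Kp$ are averages of $N$ independent variables with mean one and values in $[0,C\varepsilon^{-d}]$. Both functions are $C\varepsilon^{-d-1}$-Lipschitz. A net of mesh $\varepsilon^{d+1}/N$ has at most $CN^{2d+1}$ points, since $\tau\le c$ forces $N\varepsilon^d\ge1$. By Bernstein's inequality and a union bound, with probability at least $1-\eta$ both functions are uniformly within $C\tau$ of one.

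Integrating the second function against $Kp$ gives $|S-1|\le C\tau$. Hence $\sup_\mu\int\Psi_\mu\,d\nu\le\Lambda h/3+C\tau$. Apply (6) and Lemma 1(i). $\square$

### A.4 Proof of Theorem 2 (exponential convergence)

We may take $\Lambda=Ld$. Fix $T\in(0,\infty]$ and let $\nu=\rho_T$. This is a $2Ld$-probe, and it has finite fourth moment by Hölder's inequality. Put $\delta=Ldh/2\le\frac14$, and define
$$\tilde\rho_s=p\exp(e^{-s}\phi),\qquad\tilde\mu_s=\tilde\rho_su_s=e^{-c_s}\mu_s,\qquad E(s)=-\int\log u_s\,d\nu .$$
We have $E(0)=0$ and $\partial_s\log u_s=\log(\Gamma_s/u_s)$. Therefore
$$E'(s)=\int\log\frac{K\tilde\mu_s}{\tilde\rho_s}\,d\nu+\int K\lambda_{\mu_s}\,d\nu-1 .$$
The integrands have quadratic growth, locally uniformly in $s$, which justifies the differentiation. By Lemma 1(ii), the last two terms sum to at most $e^\delta-1\le\frac23Ldh$.

For $s\le T$, let $U=\log(\tilde\rho_s/\nu)=(e^{-s}-e^{-T})\phi+\mathrm{const}$. Then $\|\nabla^2U\|\le L$ and $|\nabla U|\le e^{-s}|\nabla\phi|$. Write
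$$\int\log\frac{K\tilde\mu_s}{\tilde\rho_s}\,d\nu=\int\log\frac{K\tilde\mu_s}{\nu\,Ke^U}\,d\nu+\int(\log Ke^U-U)\,d\nu .$$
By (F4), the second integral is at most $Ldh+he^{-2s}I_T$. By Jensen's inequality, (F4), and (5) with $w=1$, the first is at most
$$\log\int\tilde\mu_s\,K(1/Ke^U)\,dx\le Ldh+\log\int u_s\,d\nu\le Ldh+\delta .$$
Adding the three bounds and integrating in time,
$$E(t)\le\tfrac{19}6Ldh\,t+\tfrac12hI_T\qquad(t\le T). \tag{11}$$

(i) Take $T=t$. Since $\mu_t\propto\rho_tu_t$, (5) gives
$$\mathrm{KL}(\rho_t\|\mu_t)=E(t)+\log\int u_t\,d\rho_t\le E(t)+\delta t .$$
Now use (11).

(ii) Take $T=\infty$. By (4), $\mathrm{KL}(p\|\mu_t)=e^{-t}D_0+E(t)-c_t$. Lemma 1(i) gives $F\ge-Ldh/4$, so $-c_t\le Ldh\,t/4$. Now use (11).

(iii) By (6) with $\nu=p$ and $s=t/2$, together with (7) and Lemma 1(i),
$$\mathrm{KL}(J\mu_t\|p)\le\tfrac2t\,\mathrm{KL}(p\|\mu_{t/2})+Ldh .$$
Insert (ii). $\square$

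### A.5 Proof of Theorem 4 (sharp Wasserstein bias)

**Part (i).** Take $\Lambda=Ld$. Constants depend only on $d$ and $L$. On the torus, the Hessian bound gives $c\le p\le C$ and $\|p\|_{C^2}\le C$.

The periodized Gaussian $\nu=J\delta_x$ is a $(2d/h)$-probe, because $\log\nu(y)+|y|^2/h$ is convex. So (8) gives $J(\mu/p)\le e^{1/3+d/2}$, and hence $J\mu\le C$. It follows that
$$\|J\mu-p\|_2^2\le C\|\sqrt{J\mu}-\sqrt p\|_2^2\le C\,\mathrm{KL}(J\mu\|p)\le Ch .$$
Also $\|Jp-p\|_\infty\le Ch$. Let $\alpha_k=\int e^{-ik\cdot x}d(\mu-p)$ for $k\in\mathbb Z^d$. Parseval's identity and (9) give, respectively,
$$\sum_ke^{-h|k|^2/2}|\alpha_k|^2\le Ch,\qquad|\alpha_k|\le Ch|k|^2. \tag{12}$$

Put $n_0=h^{-1/(d+4)}$ and $n=\sqrt{2\log(n_0)/h}\asymp1/r_\varepsilon$. Use the second bound in (12) for $|k|\le n_0$ and the first for $n_0<|k|\le n$:
$$\sum_{0<|k|\le n}\frac{|\alpha_k|^2}{|k|^2}\le Ch^2n_0^{d+2}+Chn_0^{-2}e^{hn^2/2}\le\frac{Ch}{n_0}.$$

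Let $\Phi$ be a product of Jackson kernels with spectrum in $\{|k|\le n\}$. It is a probability density with second moment at most $C/n^2$. Convolution with $\Phi$ therefore moves any measure by at most $C/n$ in $W_2$.

Theorem 1 of Peyre (2018) states that $W_2(\beta,\beta')\le2\|\beta'-\beta\|_{\dot H^{-1}(\beta)}$. If $\beta$ has density at least $c$, the right side is at most $2c^{-1/2}\|\beta'-\beta\|_{\dot H^{-1}}$. Applying this to $\beta=\Phi*p$ and $\beta'=\Phi*\mu$ gives
$$W_2(\mu,p)\le C/n+C\sqrt{h/n_0}\le Cr_\varepsilon .$$

**Part (ii).** Put
$$k=\big\lceil\sqrt{2(m+1)\log(1/\varepsilon)}/\varepsilon\big\rceil,\qquad a=k^{-m},\qquad\kappa=e^{-hk^2/2}\le\varepsilon^{m+1}.$$
Then $\kappa/a\to0$. Let $v=(2\pi)^d$ and $V=a\cos(kx_1)+\log v+b$, where $b$ normalizes $p$. The uniform density is a $0$-probe, so Lemma 1(i) and (ii) give, for every $\mu$,
$$F(\mu)\ge a\int\cos(kx_1)\,d\mu+b,\qquad\lambda_\mu(\mathbb T^d)\le v. \tag{13}$$

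Let $\nu=(1-\cos(kx_1))/v$, so that $vK\nu\le1+\kappa$. By Jensen's inequality and (13), every $\mu$ satisfies
$$\int\Psi_\mu\,d\nu\le\log\int vK\nu\,d\mu+\int K\nu\,d\lambda_\mu-1-\frac a2+b\le2\kappa-\frac a2+b .$$
The right side bounds $F$ at every equilibrium. For minimizers this holds because $F(\nu)=\int\Psi_\nu\,d\nu$. For limit points it follows from (6), since $\nu\le Cp$ gives $\mathrm{KL}(\nu\|\mu_0)<\infty$ and $F$ is weakly continuous on the torus.

By (13), every equilibrium has $\int\cos(kx_1)\,d\mu\le2\kappa/a-\frac12$, whereas $\int\cos(kx_1)\,dp=O(a)$. The test function is $k$-Lipschitz. Hence $W_1(\mu,p)\ge1/(4k)$ for small $\varepsilon$.

**Part (iii).** Constants now depend on $m$.

*Step 1: stationarity.* Every equilibrium has $\Psi_\mu=F(\mu)$ on its support. For minimizers this is (F3). Along a solution, $t\mapsto\mathrm{Var}_{\mu_t}(\Psi_{\mu_t})$ is integrable by Lemma 2. It is also Lipschitz, because on the torus $\mu\mapsto\Psi_\mu$ is bounded and Lipschitz from total variation to the supremum norm. It therefore tends to zero, and (F2) passes this to limit points.

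*Step 2: analyticity.* Let $R=\frac12\varepsilon\sqrt{\log(1/\varepsilon)}$, and let $z=x+iy$ with $|y|\le R$. By (12) and the Cauchy–Schwarz inequality,
$$|K(\mu-p)(z)|\le C\varepsilon\Big(\sum_ke^{-hk^2/2+2|k||y|}\Big)^{1/2}\le C\varepsilon^{1/2}e^{y^2/h}\le C\varepsilon^{1/4}.$$
A shift by $iy$ multiplies the modulus of the Gaussian kernel by $e^{y^2/(2h)}\le\varepsilon^{-1/8}$. Hence $|Kp(z)-p(x)|\le C\varepsilon^{7/8}$, and $|K\lambda_\mu(z)|\le C\varepsilon^{-1/8}$ by (F1).

For small $\varepsilon$, $K\mu(z)$ thus stays in a fixed compact subset of the open right half-plane. So $G=\log K\mu+K\lambda_\mu$ is periodic and holomorphic on the strip, with $|G|\le C\varepsilon^{-1/8}$. The part of its Fourier series above frequency $n$ has supremum norm at most $C\varepsilon^{-1/8}e^{-Rn}/R\le C\varepsilon^{-2}e^{-Rn}$.

*Step 3: gaps in the support.* Let $n$ be the least power of $4$ with $Rn\ge(m+4)\log(1/\varepsilon)$. Put $k=4n\asymp1/r_\varepsilon$ and $a=k^{-(m+1)}$. The tail of $G$ above frequency $n$ is $O(\varepsilon^{m+2})=o(a)$. The tail of $V$ above frequency $k$ is at most $a/63$. Since $\Psi_\mu=V+G-1$, Step 1 gives a real trigonometric polynomial $q$ of degree at most $n$ with
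$$|q(x)+a\cos(kx)|\le a/4\qquad\text{on }\operatorname{supp}\mu .$$

Divide the circle into $k$ arcs, on each of which $kx$ runs from $-\pi/2$ to $3\pi/2$ modulo $2\pi$. Either $q\equiv0$, or $q$ has at most $2n=k/2$ zeros. So $q$ does not change sign on at least $k/2$ of the arcs. On such an arc, the support misses $\{\cos kx>\frac12\}$ if $q\ge0$, and it misses $\{\cos kx<-\frac12\}$ if $q\le0$.

The support therefore has at least $k/2$ disjoint gaps of length $2\pi/(3k)$. Hence
$$W_1(\mu,p)\ge\int\operatorname{dist}(x,\operatorname{supp}\mu)\,dp\ge c/k .\qquad\square$$

### A.6 Proof of Theorem 5 (minimizers are not unique)

*Step 1: both infima are attained.* Since $(\log K\mu)_-\le|x|+e^{-|x|}/K\mu$,
$$\int_{|x|\ge R}(\log K\mu)_-\,d\mu\le\int_{|x|\ge R}|x|\,d\mu+\int_{|x|\ge R}e^{-|x|}\,d\lambda_\mu .$$
By (F1), the last integral is bounded and tends to zero as $R\to\infty$, uniformly in $\mu$. Taking $R=0$ and using the growth of $V$ shows that second moments are bounded on sublevel sets of $F$.

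On such sets the display gives uniform integrability of $(\log K\mu)_-$, while $\log K\mu$ is bounded above. So $\int\log K\mu\,d\mu$ is weakly continuous there. The term $\int V\,d\mu$ is lower semicontinuous. Thus $F$ attains its infimum over all laws, and also over the closed class of rotation-invariant laws.

It remains to rule out a rotation-invariant global minimizer $\mu$. Suppose there is one. Let $\sigma$ be the law of $|x|$ under $\mu$, and write $K\mu(x)=g(|x|)$.

*Step 2: $g$ is constant on $\operatorname{supp}\sigma\setminus\{0\}$.* Suppose not. Then $1$ and $1/g$ are linearly independent in $L^2(\sigma|_{[r_1,r_2]})$ for some $0<r_1<r_2$. So there is a bounded function $\zeta$, supported in $[r_1,r_2]$, with
$$\int\zeta\,d\sigma=1,\qquad\int\frac\zeta g\,d\sigma=-1 .$$

Let $d\theta$ be the uniform probability measure on the unit sphere. Let $Y_\ell$ be a real spherical harmonic of degree $\ell\ge1$ with $\int Y_\ell^2\,d\theta=1$. The Funk–Hecke formula and the Bessel series give, for $\beta>0$ (Zhao et al., 2026, Lemma 6(i)),
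$$\int e^{\beta\theta\cdot\theta'}Y_\ell(\theta')\,d\theta'=\frac{\Gamma(d/2)\,(\beta/2)^\ell}{\Gamma(\ell+d/2)}\,E_\ell(\beta)\,Y_\ell(\theta),\qquad1\le E_\ell(\beta)\le e^{\beta^2/(4\ell+2d)} .$$

In (F3), take the bounded mean-zero function $\psi(r\theta)=\zeta(r)\,r^{-\ell}e^{r^2/(2h)}\,Y_\ell(\theta)$. The Gaussian kernel between $r\theta$ and $s\theta'$ is proportional to $e^{-(r^2+s^2)/(2h)}e^{(rs/h)\theta\cdot\theta'}$. Hence, for a constant $C_\ell>0$,
$$\frac1{C_\ell}\int\psi\varphi\,d\mu=\iint\frac{\zeta(r)\zeta(s)}{g(r)}\,E_\ell(rs/h)\,d\sigma(r)\,d\sigma(s).$$
As $\ell\to\infty$, $E_\ell\to1$ uniformly on the range of integration, so the right side tends to $-1$. This contradicts (F3).

*Step 3: the contradiction.* By (F3), $V+\log K\mu+K\lambda_\mu$ is constant on $\operatorname{supp}\mu$. By Step 2 and (F1), $V$ then varies by at most $C_d$ on $\operatorname{supp}\mu\setminus\{0\}$.

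Choose two open annuli $A_1,A_2$, independent of $\varepsilon$ and avoiding the origin, with $\inf_{A_2}V-\sup_{A_1}V>C_d$. Apply (9) to a smooth bump function in each. For small $\varepsilon$, every minimizer gives positive mass to both annuli, which is a contradiction.

The orbit of any minimizer under the connected group $SO(d)$ consists of minimizers. It has more than one point, so it is uncountable. The last claim follows by taking the rotation-invariant solution of Lemma 2. $\square$
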